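# Minimax Estimation of Sparse Matrix-Variate Autoregressive Models from a Single Transition in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** The available theory for sparse matrix-variate autoregressive models lets the length of the series diverge with the dimensions. This paper shows that two consecutive observations suffice. We consider the model $Y_t=AY_{t-1}B'+E_t$, where both dimensions are of order $p$, the serial dependence does not vanish, and each row and column of $A$ and $B$ has a bounded number of nonzero entries at unknown positions. The innovations are sub-Gaussian, with an arbitrary unknown well-conditioned covariance matrix. For every number $T\ge1$ of transitions, we construct a polynomial-time estimator of $B\otimes A$ with squared Frobenius error of order $p\log p/T$. It also identifies the supports when the nonzero coefficients exceed a multiple of $\{\log p/(pT)\}^{1/2}$. Both rates are minimax optimal. For $T=1$, the problem includes the matching of two weakly correlated random matrices whose rows and columns have been permuted. The main tool is a cubic power iteration that finds sparse bilinear dependence without a model for the rest of the covariance.

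*Key words and phrases:* Graph Matching, High-dimension, Matrix Time Series, Minimax Rate, Sparsity

## 1 Introduction

Many time series in economics and the environmental sciences are indexed by two large sets, such as regions and indicators, and are recorded at few time points. The matrix autoregression of Chen, Xiao and Yang (2021) describes a $p_1\times p_2$ series through one coefficient matrix for the rows and one for the columns. Every row coefficient acts on all columns, and vice versa, so a larger matrix brings more replication as well as more parameters. A basic question is how far this replication can replace observation over time.

Let $p=\max(p_1,p_2)$, and let $T$ be the number of observed transitions. Chen, Xiao and Yang (2021) treated fixed dimensions, and Li and Xiao (2021) obtained rates when $T\gg p_1p_2\log(p_1p_2)$. Jiang, Shen, Li and Gao (2024), whose work is our starting point, proposed banded and Lasso estimators. These start from unrestricted least squares, and their consistency results require $T\gg p^3$. Xu, Sarkar, Khare and Michailidis (2026) obtained oracle rates for several penalties under Gaussian innovations with separable covariance, as $p_1,p_2,T\to\infty$. Their procedure starts from a penalized fit of the vectorized model. Each equation of that model has $T$ observations and $p_1p_2$ candidate regressors, so this initialization cannot be consistent for bounded $T$.

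There is a computational reason why short series are difficult. Take $A$ and $B$ proportional to permutation matrices $P$ and $Q$, with white Gaussian innovations. Then $Y_0$ has independent standard normal entries, and
$$Y_1=\rho\,PY_0Q'+(1-\rho^2)^{1/2}G \tag{1.1}$$
for an independent Gaussian matrix $G$. Recovering $P$ and $Q$ is the two-sided version of Gaussian graph matching. Ding and Li (2022) gave the first polynomial-time algorithm for Gaussian matching at an arbitrarily small fixed correlation. Such guarantees were later obtained for Erdős–Rényi graphs by Ding and Li (2023), and for random geometric graphs by Huang, Jiao, Li and Li (2026). In these results the unknown map is a permutation and the law of the matrices is specified. In an autoregression, each coordinate mixes several others with unknown signed weights, and the covariance of $Y_0$ is unknown and generally not separable.

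This paper makes three contributions. First, we give a polynomial-time estimator that attains the minimax rate for every $T\ge1$. The innovation covariance may have order $p^4$ free parameters, although only $2p_1p_2$ numbers are observed when $T=1$. Second, we obtain exact support recovery at the optimal signal level. Third, we prove a matching result that assumes only concentration of measure: if two random matrices are correlated along some pair of signed permutations, then a sparse pair along which they are correlated can be listed in polynomial time. The exponent of the running time is large, and the results concern what is achievable rather than a procedure for routine use.

Several ingredients have precedents. Enumerating a bounded number of seeds, and offsetting a shrinking correlation by a growing signature dimension, are ideas of Ding and Li (2022). Valiant (2015) used tensor powers to amplify correlations, and the population version of our iteration is the nonlinear power method of Boyd (1974). In place of the Gaussian conditioning of Ding and Li, we control repeated use of the data by counting the possible states of the algorithm, as in the description-length arguments of Dwork et al. (2015). The later stages use boosting (Bühlmann, 2006), a balancing penalty (Tu et al., 2016), and relaxed hard thresholding (Jain, Tewari and Kar, 2014).

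Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Material. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\cdot\|_{\max}$ for the largest absolute entry. For vectors, $\|\cdot\|_q$ is the $\ell_q$ norm. A prime denotes transposition, $\langle N,S\rangle=\operatorname{tr}(N'S)$, and $S^{\circ3}$ is the entrywise cube. A *line* of a matrix is a row or a column. The positive constants $c$ and $C$ may change between occurrences and never depend on $p$ or $T$.

## 2 Model and Methodology

### 2.1 Setting

We observe $Y_0,\dots,Y_T\in\mathbb R^{p_1\times p_2}$ from the stationary solution of
$$Y_t=AY_{t-1}B'+E_t. \tag{2.1}$$
With $y_t=\operatorname{vec}(Y_t)$, $e_t=\operatorname{vec}(E_t)$ and $\Phi=B\otimes A$, this reads $y_t=\Phi y_{t-1}+e_t$. We impose $\|A\|_F=\|B\|_F$, which identifies $(A,B)$ up to a common sign.

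The procedure uses a sparsity bound $k$ and a regularity bound $\kappa$, defined in Section 3.1. Its tuning constants depend only on these two numbers.

### 2.2 Searching for a Correlated Sparse Pair

Let $X$ and $Z$ be centered random $p\times p$ matrices, and define the nonrandom bilinear form
$$\chi(N,L)=p^{-2}\,\mathbb E\langle X,NZL'\rangle. \tag{2.2}$$
Given one realization of $(X,Z)$, we look for sparse $N$ and $L$ with $\chi(N,L)$ bounded away from zero.

Let $\mathcal U_K=\{U\in\mathbb R^{p\times K}:\|U\|_2^2\le p/K\}$. The Frobenius projection $\Pi_K$ onto this convex set caps the singular values at $(p/K)^{1/2}$. For $u\in\mathbb R^K$, let $\bar u$ be its projection onto the unit ball. Obtain $\tilde u$ by rounding each coordinate of $\bar u$ toward zero to a multiple of $1/K$. We regard $u^{\otimes3}$ as a vector of length $K^3$.

Given an integer $D$, we associate a list $\mathcal G(M)$ with a matrix $M$ as follows. Scan the entries of $M$ in decreasing order of absolute value, and accept an entry if its row and its column each contain fewer than $D$ accepted entries. For every initial segment of the accepted sequence, the list contains the matrix equal to $\operatorname{sign}(M)$ on that segment and to zero elsewhere.

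**Algorithm 1** (Search). The input is $(X,Z)$, and the tuning constants are integers $K_0$ and $D$. Put $K_r=K_0^{3^r}$, and let $n$ be the largest even integer with $K_{n+1}^{13}\le p$. Let $(X_r,Z_r)$ be $(X,Z)$ for even $r$ and $(X',Z')$ for odd $r$.

1. Enumerate all *seeds* $(U_0,V_0)$, in which each matrix consists of $K_0$ distinct columns of a signed permutation matrix, multiplied by $(p/K_0)^{1/2}$.
2. For each seed, and for $r=0,\dots,n+1$:

   (a) Let $u_i$ and $v_i$ be the rows of $X_rU_r/(2\sqrt p)$ and $Z_rV_r/(2\sqrt p)$. Set $M_r=(u_i'v_j)_{i,j\le p}$.

   (b) If $r\le n$, apply $\Pi_{K_{r+1}}$ to the matrices with rows $\tilde u_i^{\otimes3}$ and $\tilde v_i^{\otimes3}$, obtaining $U_{r+1}$ and $V_{r+1}$.
3. Return all pairs in $\mathcal G(M_n)\times\mathcal G(M_{n+1})$, over all seeds.

Apart from rounding and projection, $U_{r+1}V_{r+1}'=M_r^{\circ3}$. Each round thus cubes both the signal and the noise level, and their ratio grows if it starts above a large constant.

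### 2.3 Initial Estimation

A pair found by Algorithm 1 need not be close to $(A,B)$, since the lag-one covariance confounds $\Phi$ with the covariance of $y_0$. We therefore apply the search repeatedly to residuals.

Draw independent standard Gaussian vectors $g_1,g_2\in\mathbb R^{p_1p_2}$ once, and put $\lambda=1/(42\kappa^5)$. For a $p_1p_2\times p_1p_2$ matrix $\Psi$, define
$$\operatorname{vec}(X_\Psi)=\lambda(y_1-\Psi y_0)+g_1/7,\qquad \operatorname{vec}(Z)=\lambda y_0+g_2/7. \tag{2.3}$$
The added noise provides concentration of measure and leaves the cross-covariance unchanged. We pad $X_\Psi$ and $Z$ with zeros to size $p\times p$, and crop the resulting $N$ and $L$ to the sizes of $A$ and $B$. Let $\mathcal T$ set to zero every singular value exceeding $2\kappa^3$.

**Algorithm 2** (Initial estimation). The tuning constants are $\beta\in(0,1)$ and an integer $m$.

1. Set $\mathcal L_0=\{0\}$.
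2. For $j=0,\dots,m-1$ and each $\Psi\in\mathcal L_j$, put the following in $\mathcal L_{j+1}$: the matrices $\Psi$ and $(1-\beta)\Psi$, and $\mathcal T(\Psi+\beta L\otimes N)$ for every $(N,L)$ returned by Algorithm 1 on $(X_\Psi,Z)$.
3. Return $\mathcal L_m$.

### 2.4 Refinement and Support Selection

For $\theta=(\tilde A,\tilde B)$, define
$$\operatorname{RSS}(\theta)=\sum_{t=1}^T\|Y_t-\tilde AY_{t-1}\tilde B'\|_F^2,\qquad f(\theta)=\frac1{2p}\Big\{\frac{\operatorname{RSS}(\theta)}T+\big(\|\tilde A\|_F^2-\|\tilde B\|_F^2\big)^2\Big\}.$$
The map $\mathcal H_s$ keeps the $s$ entries of largest magnitude in each row and projects that row onto the $\ell_1$ ball of radius $k\kappa^2$. It then does the same to each column. No step increases the magnitude of an entry. Hence the result lies in the set $\mathcal S_s$ of matrices whose lines have at most $s$ nonzero entries and $\ell_1$ norm at most $k\kappa^2$. On a pair, $\mathcal H_s$ acts componentwise.

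**Algorithm 3** (Final estimation). The tuning constants are an integer $s\ge2k$, a step size $\eta$, and $C_0$.

1. For each $\Psi\in\mathcal L_m$, compute a nearest Kronecker product $\tilde B\otimes\tilde A$ in Frobenius norm, with $\|\tilde A\|_F=\|\tilde B\|_F$. This takes one singular value decomposition (Van Loan and Pitsianis, 1993).
2. Starting from each $\theta=\mathcal H_s(\tilde A,\tilde B)$, perform $\lceil C_0\log(pT)\rceil$ updates $\theta\leftarrow\mathcal H_s\{\theta-\eta\nabla f(\theta)\}$.
3. Choose the final iterate with the smallest RSS. Rescale its factors to equal Frobenius norm, keeping their Kronecker product fixed, and call the result $(\hat A,\hat B)$.
4. Let $\check A$ minimize $\operatorname{RSS}(\cdot,\hat B)$, and $\check B$ minimize $\operatorname{RSS}(\hat A,\cdot)$, over matrices with at most $k$ nonzero entries per row. These problems separate over rows and are solved by enumerating supports.

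## 3 Theoretical Properties

### 3.1 Regularity Conditions

Fix an integer $k\ge1$ and a number $\kappa\ge8$.

- **A1.** $e_t=\Sigma^{1/2}\xi_t$, where $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. The $\xi_t$ are i.i.d. Their coordinates are independent, with mean zero, variance one and $\mathbb E\exp(\xi_{t,a}^2/\kappa)\le2$.
- **A2.** $\sum_{j\ge0}\|A^j\|_2\|B^j\|_2\le\kappa$.
- **A3.** Every line of $A$ and $B$ has at most $k$ nonzero entries.
- **A4.** $\|A\|_F\|B\|_F\ge p/\kappa$.

Condition A1 imposes no separability, sparsity or decay on $\Sigma$. Condition A2 is a uniform form of stationarity. Condition A3 covers banded matrices with unknown orderings and arbitrary networks of bounded degree. Condition A4 says that the dimensions are comparable and that the past explains a nonvanishing share of the variance.

Write $\Gamma=\mathbb Ey_0y_0'$. Since $\|A\|_2\|B\|_2\le\kappa$ and both factors are at least $\kappa^{-1/2}$, the conditions give
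$$\|A\|_2,\|B\|_2\le\kappa^2,\qquad p/\kappa\le\|A\|_F^2\le\kappa p,\qquad \kappa^{-1}I\preceq\Gamma\preceq\kappa^3I. \tag{3.1}$$
Also, by A2, the linear map from $(\xi_t)_{t\le T}$ to $(y_0,\dots,y_T)$ has norm at most $\kappa^{3/2}$.

A random vector $x$ satisfies the logarithmic Sobolev inequality $\mathrm{LS}(\sigma^2)$ if $\operatorname{Ent}\{g^2(x)\}\le2\sigma^2\mathbb E\|\nabla g(x)\|_2^2$ for all smooth $g$. For example, a Gaussian vector with covariance at most $\sigma^2I$ does so. Running times count real arithmetic operations, Gaussian draws, and singular value decompositions of matrices of dimension at most $p^2$.

### 3.2 Convergence Properties

We begin with the two algorithms that produce the initial estimator.

**Proposition 1.** *For each $\gamma\in(0,1]$ there are constants $D$ and $C_\gamma$ with the following property. For each $h\ge1$, one can choose $K_0$ and $p_0$, depending on $(\gamma,h)$, such that the following holds for $p\ge p_0$.*

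*Suppose $(X,Z)$ is centered, satisfies $\mathrm{LS}(1)$, and has $\chi(P,Q)\ge\gamma$ for some signed permutation matrices $P$ and $Q$. Then there is a nonrandom family $\mathcal N$ of at most $e^{C_\gamma p}$ pairs such that, with probability at least $1-e^{-hp}$, the output of Algorithm 1 contains a pair $(N,L)\in\mathcal N$ with $\chi(N,L)\ge\gamma^7/256$.*

**Remark 3.1.** The proposition allows any further dependence within or between $X$ and $Z$ that is compatible with $\mathrm{LS}(1)$. This is why it applies to residuals. The bound on $|\mathcal N|$ lets us reuse the same two observations in every step of Algorithm 2.

**Proposition 2.** *Let A1–A4 hold and $\epsilon\in(0,1)$. There are tuning constants, depending on $(k,\kappa,\epsilon)$, such that for all large $p$, with probability at least $1-e^{-p}$, some $\Psi\in\mathcal L_m$ satisfies $\|\Psi-\Phi\|_F\le\epsilon p$.*

The next theorem is the main result.

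**Theorem 3.1.** *Let A1–A4 hold. There are tuning constants, and constants $C$ and $p_0$, all depending only on $(k,\kappa)$, such that the following holds for $p\ge p_0$ and every $T\ge1$. Algorithms 1–3 take at most $p^CT\log(2T)$ operations. With probability at least $1-p^{-1}$, for one of the two choices of the common sign of $(A,B)$,*
$$\|\hat B\otimes\hat A-B\otimes A\|_F^2\le C\,\frac{p\log p}{T},\qquad \|\hat A-A\|_F^2+\|\hat B-B\|_F^2\le C\,\frac{\log p}{T}.$$

**Remark 3.2.** (i) The relative errors of $\hat A$, $\hat B$ and $\hat B\otimes\hat A$ are at most a multiple of
$$\omega=\{\log p/(pT)\}^{1/2},$$
which tends to zero even for $T=1$.

(ii) When $T=1$, $p_1=p_2$ and $Y_0$ is invertible, every invertible $\tilde B$ has a partner $\tilde A$ with zero RSS. The sample Gram matrix of the vectorized series then has rank one. Neither of the initializations described in Section 1 is usable in this case.

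We next turn to individual coefficients.

**Theorem 3.2.** *In the setting of Theorem 3.1, there is a constant $C_*=C_*(k,\kappa)$ such that, on the same event and with the same sign,*
$$\max\big(\|\check A-A\|_{\max},\|\check B-B\|_{\max}\big)\le C_*\omega.$$
*Consequently, if all nonzero entries of $A$ and $B$ exceed $2C_*\omega$ in magnitude, then the entries of $\check A$ and $\check B$ exceeding $C_*\omega$ in magnitude are exactly those in the true supports.*

**Remark 3.3.** For (1.1), this gives exact recovery of both permutations in polynomial time for every fixed $\rho\in(0,1)$.

Finally, neither rate can be improved, whatever the computing time.

**Theorem 3.3.** *Let $k\ge2$ and $p_1=p_2=p$. There is an absolute constant $c>0$ such that, for all large $p$ and every $T\ge1$,*
$$\inf_{\hat\Phi}\sup\ \mathbb P\Big(\|\hat\Phi-\Phi\|_F^2\ge c\,\frac{p\log p}T\Big)\ge\frac12,$$
*where the supremum is over models satisfying A1–A4. Moreover, every estimator of the support of $A$ fails with probability at least $1/2$ for some such model whose nonzero coefficients all exceed $c\omega$ in magnitude.*

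## 4 Concluding Remarks

For sparse matrix autoregressions, replication across rows and columns can replace the length of the series entirely, both statistically and computationally. Our results require bounded sparsity per line, comparable dimensions and a nonvanishing signal. They do not cover the unbalanced dimensions or the other penalties that Xu et al. (2026) treat for growing $T$. The exponent of our running time grows as the signal weakens, as it does in Ding and Li (2022) for permutations. Finding a practical procedure with comparable guarantees remains open.

## Supplementary Material

### S1 Proofs

Throughout, $p$ is sufficiently large. We first collect known facts and prove four auxiliary lemmas.

**Lemma S1** (Bakry, Gentil and Ledoux, 2014, Chapter 5; Aida and Stroock, 1994). *If $x$ satisfies $\mathrm{LS}(\sigma^2)$, then:*

*(i) $\operatorname{Var}g(x)\le\sigma^2\mathbb E\|\nabla g(x)\|_2^2$;*

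*(ii) $\mathbb P\{g(x)>\mathbb Eg(x)+z\}\le e^{-z^2/(2\sigma^2)}$ for $1$-Lipschitz $g$ and $z>0$;*

*(iii) $\|g(x)-\mathbb Eg(x)\|_{L^q}\le C\sigma\sqrt q\,\big\|\|\nabla g(x)\|_2\big\|_{L^q}$ for $q\ge2$.*

*The property $\mathrm{LS}(\sigma^2)$ is preserved by independent products and weak limits. An $a$-Lipschitz image of $x$ satisfies $\mathrm{LS}(a^2\sigma^2)$.*

By mollification, (i) and (iii) also hold for Lipschitz $g$, with any continuous upper bound in place of $\|\nabla g\|_2$.

**Lemma S2.** *Let $x=H\xi$, where $\xi$ lists the coordinates of the $\xi_t$ in A1 and $\|H\|_2\le1$. If $g$ is an independent standard Gaussian vector, then $x/(14\sqrt\kappa)+g/7$ satisfies $\mathrm{LS}(1)$.*

*Proof.* Two independent copies $\zeta,\tilde\zeta$ of a coordinate of $\xi$ satisfy $\mathbb E\exp\{(\zeta-\tilde\zeta)^2/(2\kappa)\}\le4$. Under this bound, Theorem 2 of Chen, Chewi and Niles-Weed (2021) shows that the convolution of the law of $\zeta$ with $N(0,4\kappa)$ has logarithmic Sobolev constant at most $72\kappa(1+\log4)\le196\kappa$.

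For independent standard Gaussian $g_1,g_2$, the vector $x+2\sqrt\kappa\,g$ has the law of
$$H(\xi+2\sqrt\kappa\,g_1)+(I-HH')^{1/2}\,2\sqrt\kappa\,g_2.$$
This is the image of a product measure under a linear map of norm one. Lemma S1 gives the claim, with a weak limit if $\xi$ is infinite. □

For the next lemma and Proposition 1, let $(X,Z)$ be centered and satisfy $\mathrm{LS}(1)$. In these two proofs, $C$ and $c$ are absolute constants. For matrices with $p$ rows, put
$$|S|_q=\Big(p^{-1}\sum_{i,j}|S_{ij}|^q\Big)^{1/q},\qquad [N,S]=p^{-1}\langle N,S\rangle.$$
Define the nonrandom linear maps $\mathcal CL=p^{-1}\mathbb E(XLZ')$ and $\mathcal C^*N=p^{-1}\mathbb E(X'NZ)$. Then $\chi(N,L)=[N,\mathcal CL]=[\mathcal C^*N,L]$.

The covariance of $(X,Z)$ is at most the identity, so $\|\mathcal C(ab')\|_2\le1/p$ for unit vectors $a,b$. Decomposing $L$ by singular values, and then by rows, gives
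$$\max(|\mathcal CL|_2,|\mathcal CL|_4)\le\|\mathcal CL\|_2\le\frac{\|L\|_*}p\le\min(|L|_{4/3},|L|_2),\qquad \frac{\|UV'\|_*}p\le|U|_2|V|_2. \tag{S1.1}$$
The cross-covariance matrix has entries bounded by one and squared Frobenius norm at most $p^2$. Its $p\times p$ blocks $J^{ij}$ therefore satisfy
$$(\mathcal CL)_{ij}=[J^{ij},L],\qquad \sum_{i,j}|J^{ij}|_4^4\le\sum_{i,j}|J^{ij}|_2^2\le p. \tag{S1.2}$$
Both displays also hold for $\mathcal C^*$. Note that $|U|_2\le1$ on $\mathcal U_K$.

**Lemma S3.** *Let $2\le K\le p^{1/13}$, and let $U,V\in\mathcal U_K$ be nonrandom. Let $M,U^+,V^+$ result from applying Step 2 of Algorithm 1 to $(X,Z,U,V)$, and put $S=\mathcal C(UV')/4$. With probability at least $1-2e^{-2p\sqrt K}$:*

*(a) $|\mathcal C^*(U^+V^{+\prime}-S^{\circ3})|_2\le CK^{-1/4}$;*

*(b) if $K\ge p^{1/351}$, then $|M_{ij}-S_{ij}|\le4K^{-1/8}$ outside a set of at most $4pK^{-1/4}$ lines.*

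*Proof.* The array $(u_i,v_i)_{i\le p}$ is centered and satisfies $\mathrm{LS}(1/(4K))$. All gradients and Lipschitz constants below refer to this array. By Lemma S1,
$$\Sigma_i:=\mathbb Eu_iu_i'\preceq I/(4K),\qquad \mathbb P(\|u_i\|_2>1)\le e^{-K/2},$$
and moments of $\|u_i\|_2$ of any fixed order are bounded. The same holds for $v_j$.

Since $S_{ij}=\mathbb Eu_i'v_j$, the $\sqrt2$-Lipschitz variable $\bar u_i'\bar v_j$ satisfies
$$|\mathbb E\bar u_i'\bar v_j-S_{ij}|\le Ce^{-K/4},\qquad \operatorname{Var}(\bar u_i'\bar v_j)\le1/K. \tag{S1.3}$$
If $w$ is an independent copy of $u_i$, then
$$\|\mathbb E\bar u_i^{\otimes3}\|_2^2=\mathbb E(\bar u_i'\bar w)^3\le\mathbb E(u_i'w)^2=\|\Sigma_i\|_F^2\le1/K. \tag{S1.4}$$

**Part (a).** Let $F$ and $G$ have rows $\bar u_i^{\otimes3}$ and $\bar v_i^{\otimes3}$. They are $3$-Lipschitz in Frobenius norm, and $|F|_2,|G|_2\le1$. With $\Pi=\Pi_{K^3}$, set
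$$\psi=|F-\Pi F|_2+|G-\Pi G|_2+|\mathcal C^*(FG'-S^{\circ3})|_2.$$
Rounding moves each $\bar u_i$ by at most $K^{-1/2}$, and $\Pi$ is a contraction. By (S1.1), the left side of (a) is at most $\psi+6K^{-1/2}$, and $\psi$ is $Cp^{-1/2}$-Lipschitz. Lemma S1(ii) gives
$$\mathbb P(\psi>\mathbb E\psi+CK^{-1/4})\le e^{-2p\sqrt K}.$$

It remains to prove $\mathbb E\psi\le CK^{-1/4}$. Put $F_0=F-\mathbb EF$, $G_0=G-\mathbb EG$ and $\Theta=\mathbb EF_0G_0'$. By (S1.1) and (S1.4), $|\mathcal C^*(FG'-F_0G_0')|_2\le CK^{-1/2}$. The following three claims therefore suffice.

**Claim 1.** $\mathbb E|F-\Pi F|_2\le CK^{-1/2}$, and likewise for $G$.

We use the iterated-derivative device of Adamczak and Wolff (2015). For $u=u_i$, let $w_i\in\mathbb R^{K^3}$ have entries
$$u_au_bu_c-(\Sigma_i)_{ab}u_c-(\Sigma_i)_{ac}u_b-(\Sigma_i)_{bc}u_a-\mathbb E(u_au_bu_c).$$
By (S1.4) and the tail bound for $\|u_i\|_2$, we have $\mathbb E\|w_i-\bar u_i^{\otimes3}\|_2^2\le C/K$.

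For a unit vector $z$, the cubic polynomial $z'w_i$, its gradient and its Hessian all have mean zero. Its third derivative has Frobenius norm at most $6$. Three applications of Lemma S1(i) give $\mathbb E(z'w_i)^2\le36/(4K)^3$. Thus the matrix $W$ with rows $w_i$ has
$$\|\mathbb EW'W\|_2\le\frac{9}{16}\,\frac p{K^3}.$$
Each of the $K^6$ entries of $W'W$ is a sum over $i$ of polynomials in at most six coordinates of $u_i$, of degree six and with bounded coefficients. Its variance is at most $Cp$ by Lemma S1(i). Chebyshev's inequality in Frobenius norm yields
$$\mathbb P(W\notin\mathcal U_{K^3})\le CK^{12}/p\le C/K.$$
Finally, $|F-\Pi F|_2\le|F-W|_2$ when $W\in\mathcal U_{K^3}$, and $|F-\Pi F|_2\le1$ always. This proves Claim 1.

**Claim 2.** $\mathbb E|\mathcal C^*(F_0G_0'-\Theta)|_2^2\le CK/p$.

For a fixed $J$, the gradient of $\langle J,F_0G_0'\rangle$ has squared norm at most $9(\|JG_0\|_F^2+\|J'F_0\|_F^2)$. Each of the $K^3$ entries in row $i$ of $JG_0$ is centered and $3\|J_{i\cdot}\|_2$-Lipschitz. Hence $\mathbb E\|JG_0\|_F^2\le CK^2\|J\|_F^2$, and similarly for $J'F_0$. Lemma S1(i) gives $\operatorname{Var}[J,F_0G_0']\le CK|J|_2^2/p$. Summing by (S1.2) proves Claim 2.

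**Claim 3.** Every row of $\Theta-S^{\circ3}$ has Euclidean norm at most $CK^{-1/4}$.

Let $b$ be row $i$. By (S1.3) and (S1.4), $\|b\|_\infty\le CK^{-1/2}$. Put
$$\zeta=\sum_jb_j\big(\bar v_j^{\otimes3}-\mathbb E\bar v_j^{\otimes3}\big).$$
Since $\|S\|_2\le1$, we have $\sum_j|S_{ij}|^3\le1$, and so
$$\|b\|_2^2=\mathbb E\langle\bar u_i^{\otimes3},\zeta\rangle-\sum_jb_jS_{ij}^3\le\mathbb E\sup_{x,y,z}\langle x\otimes y\otimes z,\zeta\rangle+\|b\|_\infty, \tag{S1.5}$$
where $x,y,z$ range over unit vectors.

For fixed $x,y,z$, the gradient of $\langle x\otimes y\otimes z,\zeta\rangle$ has norm at most $g_x+g_y+g_z$, where $g_x=\{\sum_jb_j^2(x'v_j)^2\}^{1/2}$. The function $g_x$ is $\|b\|_\infty$-Lipschitz and has mean at most $K^{-1/2}\|b\|_2$. Two applications of Lemma S1(iii) with $q=K$ give
$$\|\langle x\otimes y\otimes z,\zeta\rangle\|_{L^K}\le C\big(K^{-1/2}\|b\|_2+\|b\|_\infty\big).$$
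The supremum in (S1.5) is at most twice the maximum over triples from a $1/6$-net of the sphere. There are at most $13^{3K}$ triples, so its expectation is at most $2\cdot13^3$ times the last bound. Thus $\|b\|_2^2\le CK^{-1/2}(\|b\|_2+1)$, which proves Claim 3 and part (a).

**Part (b).** Let $\mathcal E$ be the set of arrays whose vectors all lie in the unit ball and satisfy $|u_i'v_j-S_{ij}|\le K^{-1/4}$ for all $i,j$. By (S1.3) and Lemma S1(ii), its complement has probability at most $Cp^2e^{-c\sqrt K}\le1/2$.

The distance to $\mathcal E$ is $1$-Lipschitz, vanishes with probability at least $1/2$, and has variance at most $1/(4K)$. Its mean is therefore at most one. By Lemma S1(ii), it is at most $2\sqrt pK^{-1/4}$ with probability at least $1-e^{-2p\sqrt K}$.

On this event, at most $4pK^{-1/4}$ of the vectors are farther than $K^{-1/8}$ from their counterparts in a nearest array of $\mathcal E$. For all other pairs, $|M_{ij}-S_{ij}|\le2K^{-1/4}+2K^{-1/8}$. □

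We now return to the autoregression. Put
$$\hat\Gamma=T^{-1}\sum_{t=1}^Ty_{t-1}y_{t-1}',\qquad \Xi=T^{-1}\sum_{t=1}^Te_ty_{t-1}'.$$
Write $\langle\Delta_1,\Delta_2\rangle_\Gamma=\operatorname{tr}(\Delta_1\Gamma\Delta_2')$ and $\|\Delta\|_\Gamma^2=\langle\Delta,\Delta\rangle_\Gamma$, and similarly for $\hat\Gamma$. Until $s$ is fixed, only constants marked $C_s$ may depend on it.

**Lemma S4.** *Under A1–A4, the following hold with probability at least $1-Cp^{-2}$.*

*(a) For every $\Delta=B_1\otimes A_1+B_2\otimes A_2$ whose factors have at most $2s$ nonzero entries per row,*
$$\big|\|\Delta\|_{\hat\Gamma}^2-\|\Delta\|_\Gamma^2\big|\le\|\Delta\|_2\,\delta(\Delta),\qquad|\langle\Xi,\Delta\rangle|\le\delta(\Delta),$$
*where $\delta(\Delta)=C_s(p\omega\|\Delta\|_F+p^2\omega^2\|\Delta\|_2)$.*

*(b) The matrices $(pT)^{-1}\sum_tE_tBY_{t-1}'$ and $(pT)^{-1}\sum_tY_{t-1}B'BY_{t-1}'$ are entrywise within $C\omega$ of their means. The same holds for the transposed series, with $A$ in place of $B$.*

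*(c) $T^{-1}\sum_t(\|Y_{t-1}\|_2^2+\|E_t\|_2^2)\le Cp$. Also $T^{-1}\sum_t\|x_t\|_4^4\le Cp$ whenever $x_t$ is a given line of $Y_{t-1}$ or of $E_t$.*

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$|\xi'J\xi-\mathbb E\xi'J\xi|\le C(\sqrt z\,\|J\|_F+z\|J\|_2)$$
with probability at least $1-2e^{-z}$. It applies to our infinite moving averages by truncation.

For the form $T\langle\Xi,\Delta\rangle$, we have $\|J\|_2\le C\|\Delta\|_2$ and $\|J\|_F\le C\sqrt T\|\Delta\|_F$. For $T\|\Delta\|_{\hat\Gamma}^2$, both bounds gain a factor $\|\Delta\|_2$. Likewise, each entry of $\hat\Gamma$ and $\Xi$ has variance at most $C/T$. Hence $\|\hat\Gamma-\Gamma\|_F+\|\Xi\|_F\le Cp^3/\sqrt T$ with probability at least $1-p^{-2}$.

In (a) we may assume $\|\Delta\|_F=1$, so that $\|\Delta\|_2\ge1/p$. After rearrangement, $\Delta$ has rank at most two and has at most $4sp$ nonzero rows and $4sp$ nonzero columns. This set has a $p^{-4}$-net of size $\exp(C_sp\log p)$. Apply Hanson–Wright on the net with $z=C_sp\log p$. Passing to a net point changes $\|\Delta\|_2$ by at most a factor of two, and changes either deviation by at most $C/(p\sqrt T)\le Cp\omega\|\Delta\|_2$. This proves (a).

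In (b), the forms have $\|J\|_2\le C$ and $\|J\|_F\le C\sqrt{pT}$ before division by $pT$. Take $z=5\log p$.

For (c), let $\nu$ be the operator norm or the $\ell_4$ norm of a given line. Both are $1$-Lipschitz. By Lemma S2, $Y_t+G$ satisfies $\mathrm{LS}(C)$ for a suitable independent centered Gaussian $G$. Jensen's inequality and Lemma S1(iii) give
$$\|\nu(Y_t)\|_{L^q}\le\mathbb E\nu(Y_t+G)+C\sqrt q.$$
The mean is at most $C\sqrt p$ for the operator norm, by a net argument, and at most $Cp^{1/4}$ for a line. The same holds for $E_t$. Take $q=4\sqrt p$, apply Minkowski's inequality to the averages over $t$, and use Markov's inequality. Each bound in (c) fails with probability at most $e^{-\sqrt p}$. □

Let $\theta^*=(A,B)$, and let $\|\theta\|$ denote the Euclidean norm of a pair of matrices.

**Lemma S5.** *(a) For $\theta=(\tilde A,\tilde B)$, put $\Delta=\tilde B\otimes\tilde A-\Phi$ and $b=\|\tilde A\|_F^2-\|\tilde B\|_F^2$. Then*
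$$\min_\pm\|\theta\pm\theta^*\|^2\le\kappa(4\|\Delta\|_F^2+b^2)/p.$$
*(b) Put $\nu=\{k/(s-k)\}^{1/2}$. For every $\theta$ there is a set $\Omega$ of at most $4sp$ coordinates such that*
$$\|\mathcal H_s(\theta)-\theta^*\|\le(1+\nu)^2\|(\theta-\theta^*)_\Omega\|.$$

*Proof.* Expanding, and using $4xy\le(x+y)^2$, gives
$$\begin{aligned}4\|\Delta\|_F^2+b^2&=\|\theta\|^4+\|\theta^*\|^4-8\langle\tilde A,A\rangle\langle\tilde B,B\rangle\\&\ge\|\theta\|^4+\|\theta^*\|^4-2\langle\theta,\theta^*\rangle^2\ \ge\ \tfrac12\|\theta-\theta^*\|^2\|\theta+\theta^*\|^2.\end{aligned}$$
The larger of the last two squared norms is at least $\|\theta^*\|^2\ge2p/\kappa$. This proves (a).

For (b), let $x$ be a row of $\theta$ with retained set $I$. Let $a$ be the corresponding true row, with support $I^*$. Then
$$x_I-a=(x-a)_{I\cup I^*}-x_{I^*\setminus I},\qquad \|x_{I^*\setminus I}\|_2\le\nu\|x_{I\setminus I^*}\|_2=\nu\|(x-a)_{I\setminus I^*}\|_2.$$
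The $\ell_1$ ball contains $a$, so projecting onto it does not increase the error. Take $\Omega$ to be the union of the sets $I\cup I^*$. The column step costs another factor $1+\nu$. □

We can now prove the results of Section 3.

**Proof of Proposition 1.** Write $\mathcal C_r=\mathcal C$ for even $r$ and $\mathcal C_r=\mathcal C^*$ for odd $r$.

*Step 1: a good seed.* Sample $K_0$ of the nonzero entries of $Q$ independently and uniformly. Let $L$ be $p/K_0$ times the sum of the corresponding one-entry matrices. Then $\mathbb EL=Q$, and (S1.1) gives $\mathbb E|\mathcal C(L-Q)|_2^2\le1/K_0$. The sampled entries are distinct with probability greater than $1/2$. Hence some nonrandom seed satisfies $|\mathcal C(U_0V_0'-Q)|_2^2\le2/K_0$. We follow the run from this seed.

*Step 2: reuse of the data.* For $r\ge1$, the state $(U_r,V_r)$ is determined by the rounded vectors of round $r-1$. For large $K_0$, it thus belongs to a nonrandom subset of $\mathcal U_{K_r}^2$ of size at most
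$$(2K_{r-1}+1)^{2pK_{r-1}}\le\exp(pK_{r-1}^{3/2})=\exp(p\sqrt{K_r}).$$
Apply Lemma S3 to every element of these sets and to the seed. Its conclusions then hold along the run, except with probability $\sum_r2e^{-p\sqrt{K_r}}\le e^{-hp}$ for large $K_0$. We work on this event.

Put $S_r=\mathcal C_r(U_rV_r')/4$ and $S_{-1}=Q$. For $0\le r\le n+1$, the matrix $4S_r-\mathcal C_r(S_{r-1}^{\circ3})$ has $|\cdot|_2$ norm at most $CK_r^{-1/12}$. Its entries are bounded by $2$, by (S1.1). Therefore
$$|4S_r-\mathcal C_r(S_{r-1}^{\circ3})|_4\le CK_r^{-1/24}. \tag{S1.6}$$

*Step 3: the correlation persists.* Define
$$a_r=|S_r|_4,\qquad N_r=S_r^{\circ3}/a_r^3,\qquad \bar S_r=4S_r/a_{r-1}^3,\qquad W_r=\mathcal C_rN_{r-1},$$
and put $g_r=|\bar S_r|_4$ and $\delta_r=|\bar S_r-W_r|_4$. The induction below shows that $a_r>0$. We have
$$a_{-1}=1,\qquad a_r=g_ra_{r-1}^3/4,\qquad |N_r|_{4/3}=1,\qquad [N_r,\bar S_r]=g_r.$$
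Since $|P|_{4/3}=1$, Hölder's inequality gives $g_0\ge[P,\mathcal CQ]-\delta_0\ge\gamma-\delta_0$. As $\mathcal C_{r+1}$ is the adjoint of $\mathcal C_r$,
$$g_{r+1}+\delta_{r+1}\ge|W_{r+1}|_4\ge[W_{r+1},N_{r-1}]=[N_r,W_r]\ge g_r-\delta_r.$$
Thus $g_r\ge\gamma-2\sum_{j\le r}\delta_j$.

Take $K_0\ge(8/\gamma)^{72}$, and suppose that $g_j\ge\gamma/2$ for all $0\le j<r$. The recursion for $a_j$ gives
$$a_{j-1}^3\ge(\gamma/8)^{3^{j+1}/2}\ge K_j^{-1/48},\qquad 0\le j\le r. \tag{S1.7}$$
By (S1.6), $\delta_j\le CK_j^{-1/48}$ for $j\le r$. For large $K_0$, these bounds sum to at most $\gamma/8$, so $g_r\ge3\gamma/4$. This closes the induction.

In particular, $\chi(N_n,N_{n+1})=[W_{n+1},N_{n+1}]\ge g_{n+1}-\delta_{n+1}\ge\gamma/2$. Since $\bar S_r^{\circ3}=g_r^3N_r$,
$$\chi(\bar S_n^{\circ3},\bar S_{n+1}^{\circ3})\ge(\gamma/2)^7. \tag{S1.8}$$

*Step 4: passing to sparse matrices.* Let $\tau\in(0,1)$ be chosen below, and put $D=\lceil4/\tau^2\rceil$. Fix $r\in\{n,n+1\}$. By maximality of $n$, $K_r>p^{1/351}$. Put $\bar M=4M_r/a_{r-1}^3$ and $W=W_r$, so that $\|W\|_2\le1$.

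By the bound on $\delta_r$, at most $CpK_r^{-1/24}$ entries of $\bar S_r-W$ exceed $K_r^{-1/96}$ in magnitude. Add their rows to the exceptional lines of Lemma S3(b), and use (S1.7). We obtain a set of at most $p^{1-c}$ lines outside which
$$|\bar M_{ij}-W_{ij}|\le p^{-c}.$$
Call the entries on these lines *bad*, and all others *good*. Call an entry *large* if $|\bar M_{ij}|\ge\tau$. Let $\Omega$ be the set of large entries accepted in the construction of $\mathcal G(M_r)$.

The set $\Omega$ has at most $Dp^{1-c}$ bad entries. A large good entry has $|W_{ij}|\ge\tau/2$, so each line contains at most $D$ of them. A large good entry that is rejected must therefore share a line with a bad entry of $\Omega$. Hence at most $2D^2p^{1-c}$ large good entries are rejected.

Let $\tilde S_r$ equal $\bar M$, clipped to $[-1,1]$, on $\Omega$, and zero elsewhere. The following contribute $o(1)$ to $|\tilde S_r-W|_4^4$: the good entries of $\Omega$, its bad entries, the rest of the bad lines, and the rejected large good entries. Every remaining entry has $(\tilde S_r)_{ij}=0$ and $|W_{ij}|\le2\tau$. Since $|W|_2\le1$,
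$$|\tilde S_r-W|_4^4\le4\tau^2+o(1),\qquad\text{and so}\qquad|\tilde S_r-\bar S_r|_4\le2\sqrt\tau.$$
As $|\bar S_r|_4\le2$, Hölder's inequality gives $|\tilde S_r^{\circ3}-\bar S_r^{\circ3}|_{4/3}\le C\sqrt\tau$. Also $|\chi(N,L)|\le|N|_{4/3}|L|_{4/3}$ by (S1.1). Taking $\tau$ to be a small multiple of $\gamma^{14}$, we deduce from (S1.8) that
$$\chi(\tilde S_n^{\circ3},\tilde S_{n+1}^{\circ3})\ge\gamma^7/256.$$
Entrywise, $\tilde S_r^{\circ3}=\int_0^1\operatorname{sign}(\tilde S_r)\mathbf 1\{|\tilde S_r|^3>x\}\,dx$. Each integrand belongs to $\mathcal G(M_r)$ and is supported on $\Omega$. By bilinearity, some pair $(N,L)$ of integrands has $\chi(N,L)\ge\gamma^7/256$.

*Step 5: the family $\mathcal N$.* By (S1.2), $|W_{ij}|\le|J^{ij}|_4$. The good entries of $\Omega$ therefore lie in the nonrandom set $\{(i,j):|J^{ij}|_4\ge\tau/2\}$, which has at most $16p/\tau^4$ elements. Thus each of $N$ and $L$ belongs to a nonrandom family of size at most
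$$3^{16p/\tau^4}(2p^2+1)^{Dp^{1-c}}\le\exp(20p/\tau^4).$$
We may take $C_\gamma=40/\tau^4$, which does not depend on $h$ or $K_0$. □

**Proof of Proposition 2.** Put $\ell(\Psi)=p^{-2}\|\Phi-\Psi\|_\Gamma^2$ and $\epsilon_1=\epsilon^2/\kappa$. By (3.1), $\ell(0)\le\kappa^5$, and it suffices to reach $\ell(\Psi)\le\epsilon_1$.

First, $\mathcal T$ does not increase $\ell$. Indeed, $p^2\ell(\Psi)=\sum_x\|\Gamma^{1/2}(\Phi-\Psi)'x\|_2^2$, where $x$ runs over a basis of left singular vectors of $\Psi$. The map $\mathcal T$ replaces $\Psi'x$ by zero when $\|\Psi'x\|_2>2\kappa^3$. For such $x$,
$$\|\Gamma^{1/2}(\Phi-\Psi)'x\|_2\ge\kappa^{-1/2}(2\kappa^3-\kappa)\ge\kappa^{5/2}\ge\|\Gamma^{1/2}\Phi'x\|_2.$$

Now fix a nonrandom $\Psi$ with $\|\Psi\|_2\le2\kappa^3$ and $\ell(\Psi)>\epsilon_1$. At least one of two cases occurs.

*Case 1: $\langle\Phi-\Psi,-\Psi\rangle_\Gamma\ge\epsilon_1p^2/2$.* Then
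$$\ell\{(1-\beta)\Psi\}\le\ell(\Psi)-\beta\epsilon_1+4\kappa^9\beta^2.$$

*Case 2: $\langle\Phi-\Psi,\Phi\rangle_\Gamma\ge\epsilon_1p^2/2$.* The map from $\xi$ to $(y_1-\Psi y_0,y_0)$ has norm at most $3\kappa^{9/2}$. By Lemma S2, $(X_\Psi,Z)$ satisfies $\mathrm{LS}(1)$. Its bilinear form is
$$\chi(N,L)=\lambda^2p^{-2}\langle\Phi-\Psi,L\otimes N\rangle_\Gamma.$$
The lines of the padded matrix $A/(k\kappa^2)$ have $\ell_1$ norm at most one, so its entrywise absolute value is dominated by a doubly stochastic matrix. By Birkhoff's theorem and a randomization of signs, $A/(k\kappa^2)$ is an average of signed permutation matrices. The same holds for $B$.

Proposition 1 therefore applies with $\gamma=\lambda^2\epsilon_1/(2k^2\kappa^4)$. With probability at least $1-e^{-hp}$, the output contains a pair $(N,L)$ from a nonrandom family $\mathcal N_\Psi$ such that
$$\ell\{\mathcal T(\Psi+\beta L\otimes N)\}\le\ell(\Psi)-\beta\gamma^7/128+\kappa^3D^2\beta^2.$$

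Choose $\beta$ so small that the decrease is at least $\beta^2$ in both cases. Set $m=\lceil\kappa^5/\beta^2\rceil$ and $h=mC_\gamma+2$, and then choose $K_0$. This order is legitimate because $D$ and $C_\gamma$ do not depend on $h$.

Construct a nonrandom tree of depth at most $m$ with root $0$. A node with $\ell\le\epsilon_1$ is a leaf. A node in Case 1 has the single child $(1-\beta)\Psi$. Any other node has the children $\mathcal T(\Psi+\beta L\otimes N)$, for $(N,L)\in\mathcal N_\Psi$. Every node has operator norm at most $2\kappa^3$, and there are at most $me^{mC_\gamma p}$ internal nodes.

By a union bound, with probability at least $1-e^{-p}$ the search succeeds at all nodes where it is needed. Algorithm 2 then generates a path in the tree along which $\ell$ drops by $\beta^2$ at each step until it is at most $\epsilon_1$. This takes at most $m$ steps, and the endpoint remains in $\mathcal L_m$. □

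**Proof of Theorem 3.1.** Algorithm 1 returns at most $(2p)^{2K_0}(Dp+1)^2$ pairs, and $m$ is a constant. Hence $|\mathcal L_m|\le p^C$, and the bound on the running time follows.

Work on the event of Lemma S4. Matrices in $\mathcal S_s$ have operator norm at most $k\kappa^2$, whatever $s$ is. For $\Delta$ as in Lemma S4(a) with $\|\Delta\|_2\le C$, that lemma and (3.1) give
$$\begin{gathered}\frac{\|\Delta\|_F^2}{2\kappa}-C_sp^2\omega^2\le\|\Delta\|_{\hat\Gamma}^2\le2\kappa^3\|\Delta\|_F^2+C_sp^2\omega^2,\\ |\langle\Xi,\Delta\rangle|\le\frac{\|\Delta\|_F^2}{8\kappa}+C_sp^2\omega^2.\end{gathered} \tag{S1.9}$$

*Step 1: local contraction.* Let $\theta=(A+\Delta_A,B+\Delta_B)$ have both components in $\mathcal S_s$. Suppose $d=\|\theta-\theta^*\|\le c_0\sqrt p$, where $c_0$ is small. Define $\Delta$ and $b$ as in Lemma S5, and put
$$\Delta_2=\Delta_B\otimes\Delta_A,\qquad b_2=\|\Delta_A\|_F^2-\|\Delta_B\|_F^2.$$
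Then $\|\Delta_2\|_F,|b_2|\le d^2$ and $\|\Delta\|_F,|b|\le C\sqrt p\,d$. Differentiating $f$, and using $\langle x,x+y\rangle\ge(\|x\|^2-\|y\|^2)/2$ and (S1.9), we get
$$\begin{aligned}p\langle\nabla f(\theta),\theta-\theta^*\rangle&=\langle\Delta,\Delta+\Delta_2\rangle_{\hat\Gamma}-\langle\Xi,\Delta+\Delta_2\rangle+b(b+b_2)\\&\ge c(\|\Delta\|_F^2+b^2)-Cd^4-C_sp^2\omega^2\\&\ge cp\,d^2-C_sp^2\omega^2.\end{aligned}$$
The last step uses Lemma S5(a) and the smallness of $c_0$.

By Lemma S4(b), every coordinate of $\nabla f(\theta^*)$ is at most $C\omega$ in magnitude. Since $\theta-\theta^*$ has at most $4sp$ nonzero coordinates, $G=\nabla f(\theta)-\nabla f(\theta^*)$ satisfies
$$\langle G,\theta-\theta^*\rangle\ge c_1d^2-C_sp\omega^2.$$
With $\operatorname{vec}(R_t)=\Delta y_{t-1}$, the first component of $G$ is
$$\frac1{pT}\sum_t\{R_t(B+\Delta_B)-E_t\Delta_B\}Y_{t-1}'+\frac{2b}p(A+\Delta_A).$$
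By Lemma S4(c) and the Cauchy–Schwarz inequality, its norm is at most $Cp^{-1/2}\|\Delta\|_{\hat\Gamma}+Cd$. The second component is symmetric. Hence $\|G\|^2\le C_1d^2+C_sp\omega^2$.

The constants $c_0$ and $c_1<1<C_1$ do not depend on $s$. With $\eta=c_1/C_1$,
$$\|\theta-\eta G-\theta^*\|^2\le(1-c_1^2/C_1)d^2+C_sp\omega^2.$$
Fix $s$ so large that $\alpha=(1+\nu)^2(1-c_1^2/C_1)^{1/2}<1$. By Lemma S5(b) and the coordinatewise bound on $\nabla f(\theta^*)$, the error $d^+$ of the next iterate satisfies
$$d^+\le\alpha d+C\sqrt p\,\omega. \tag{S1.10}$$

*Step 2: initialization.* Let $\Psi$ be given by Proposition 2. Its nearest Kronecker product is within $2\epsilon p$ of $\Phi$. By Lemma S5, for one choice of the sign of $\theta^*$, the starting point has $d\le16\epsilon\sqrt{\kappa p}$. Choose $\epsilon$ so that this is at most $c_0\sqrt p$.

Since $\omega\to0$, (S1.10) keeps all iterates in this neighborhood. For large $C_0$, the last one has $d\le C\sqrt p\,\omega$, and hence $\|\Delta\|_F\le Cp\omega$.

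*Step 3: selection.* For every pair in $\mathcal S_s$,
$$T^{-1}\{\operatorname{RSS}(\theta)-\operatorname{RSS}(\theta^*)\}=\|\Delta\|_{\hat\Gamma}^2-2\langle\Xi,\Delta\rangle.$$
By (S1.9), this lies between $c\|\Delta\|_F^2-Cp^2\omega^2$ and $C\|\Delta\|_F^2+Cp^2\omega^2$. Comparison with the iterate of Step 2 shows that the selected pair has $\|\Delta\|_F^2\le Cp^2\omega^2=Cp\log p/T$. Lemma S5(a), with $b=0$, gives the bound for the factors. The total failure probability is at most $e^{-p}+Cp^{-2}\le p^{-1}$. □

**Proof of Theorem 3.2.** We treat $\check A$, since the argument for $\check B$ is symmetric. The factors selected in Step 3 of Algorithm 3 have Frobenius norms at most $C\sqrt p$, and the product of these norms is at least $p/(2\kappa)$. The rescaling is therefore by a bounded factor, and $\|\hat B\|_2\le C$.

Let $J$ be any of $\hat B-B$, $(B-\hat B)'\hat B$ and $\hat B'\hat B-B'B$. Then $\|J\|_F\le C\sqrt p\,\omega$, and $J$ has a bounded number of nonzero entries per line. Hence
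$$|x'Jz|\le\|J\|_F\Big(\sum_{J_{jl}\ne0}x_j^2z_l^2\Big)^{1/2}\le C\|J\|_F\big(\|x\|_4^4+\|z\|_4^4\big)^{1/2}.$$
By Lemma S4(c), $(pT)^{-1}\sum_t|x_t'Jz_t|\le C\omega$ whenever $x_t$ and $z_t$ are given rows of $E_t$ or $Y_{t-1}$.

Define
$$\hat G=\frac1{pT}\sum_tY_{t-1}\hat B'\hat BY_{t-1}',\qquad H=\frac1{pT}\sum_t\{E_t+AY_{t-1}(B-\hat B)'\}\hat BY_{t-1}',$$
and $G=p^{-1}\mathbb E(Y_0B'BY_0')$. The rows of $A$ have bounded $\ell_1$ norm. The preceding bound and Lemma S4(b) thus give
$$\|H\|_{\max}+\|\hat G-G\|_{\max}\le C\omega.$$
Moreover, $G\succeq(\kappa p)^{-1}\|B\|_F^2I\succeq\kappa^{-2}I$.

Let $\delta'$ be row $i$ of $\check A-A$, which has at most $2k$ nonzero entries. Comparing the fitted row with the true one gives $\delta'\hat G\delta\le2H_{i\cdot}\delta$. Therefore
$$(\kappa^{-2}-Ck\omega)\|\delta\|_2^2\le C\sqrt k\,\omega\|\delta\|_2,$$
and $\|\delta\|_2\le C_*\omega$. The statement about supports follows. □

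**Proof of Theorem 3.3.** Take standard Gaussian innovations and
$$\Phi_P=I\otimes(I/4+\mu P),$$
where $P$ is a permutation matrix and $\mu=c_2\omega\le1/8$. Conditions A1–A4 hold, and balancing the two factors rescales them by a bounded amount.

At most $p^{p/2}$ permutations differ from a given one in fewer than $p/2$ places. Hence there are at least $p!/p^{p/2}\ge\exp(p\log p/3)$ permutations that differ pairwise in at least $p/2$ places. For any two of them, $P$ and $Q$,
$$p^2\mu^2\le\|\Phi_P-\Phi_Q\|_F^2\le2p^2\mu^2,$$
and the supports of the corresponding matrices $A$ differ.

Since $\|\Phi_P\|_2\le3/8$, the covariance $\Gamma_P=\sum_{j\ge0}\Phi_P^j(\Phi_P')^j$ satisfies $I\preceq\Gamma_P\preceq2I$ and $\|\Gamma_P-\Gamma_Q\|_F\le C\|\Phi_P-\Phi_Q\|_F$. By the chain rule, the Kullback–Leibler divergence between the two laws of $(Y_0,\dots,Y_T)$ is at most
$$C\|\Gamma_P-\Gamma_Q\|_F^2+T\|\Phi_P-\Phi_Q\|_F^2\le Cc_2^2\,p\log p.$$
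For small $c_2$, Fano's inequality shows that every procedure misidentifies some member of this family with probability at least $1/2$. An estimator with $\|\hat\Phi-\Phi_P\|_F^2<p^2\mu^2/4$ would identify $P$, and so would the correct support. Both assertions follow. □
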